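# A Short Proof of the Consistency of a Wavelet Density Estimator with Heteroscedastic Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng and Wang proved mean $L^p$ consistency ($1\le p<\infty$) of a truncated Meyer wavelet estimator under heteroscedastic, severely ill-posed noise, for densities in $L^p$ that satisfy a decay condition. We give a short proof from one variance bound and one approximation identity. It treats all $p$ at once and needs no decay condition. Like the original proof, it requires the total weight $w_n$ of the observations to tend to infinity. We show that this requirement is necessary for the estimator to be consistent.

**Key words:** Deconvolution, heteroscedastic error, mean consistency, Meyer wavelet.

## 1. Introduction

Density deconvolution aims to recover a distribution from noisy observations. When the precision of the measurements varies, the data are modelled as independent random variables

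$$Y_l=X_l+\varepsilon_l,\qquad l=1,2,\dots, \tag{1.1}$$

of which the first $n$ are observed. Every $X_l$ has the same unknown density $f_X$, while $\varepsilon_l$ is independent of $X_l$ and has a known density $f_{\varepsilon_l}$.

Write $f^{\rm ft}(t):=\int_{\mathbb R}f(x)e^{-itx}dx$. We assume throughout that the noise is severely ill-posed in the sense of [1]:

$$|f^{\rm ft}_{\varepsilon_l}(t)|\ge c\exp\{-c_0|\sigma_lt|^\alpha\},\qquad t\in\mathbb R,\ l\ge1, \tag{1.2}$$

where $\sigma_l>0$ and the constants $c,c_0,\alpha>0$ do not depend on $l$. The weight of the $l$-th observation and the total weight are

$$b_l:=\exp\{-c_0\sigma_l^{2\alpha}\},\qquad w_n:=\sum_{l=1}^nb_l .$$

The symbol $\lesssim$ denotes an inequality up to a constant factor independent of $n,l,j,k$, and $\sim$ denotes such an inequality in both directions.

Clearly $w_n\to\infty$ when $\{\sigma_l\}$ is bounded. For unbounded $\{\sigma_l\}$ this may or may not hold.

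**Example 1.1.** Cauchy errors with scales $\sigma_l$ satisfy (1.2) with $\alpha=c_0=1$. If $\sigma_l^2=\ln(l+1)$, then $w_n=\sum_{l\le n}(l+1)^{-1}\to\infty$.

**Example 1.2.** Errors with laws $N(0,\sigma_l^2)$ satisfy (1.2) with $\alpha=2$ and $c_0=1/2$. If $\sigma_l^4=l$, then $w_n$ increases to the finite limit $(\sqrt e-1)^{-1}>1$.

For identically distributed errors, Pensky & Vidakovic [2] constructed deconvolution estimators from Meyer-type wavelets. Geng & Wang [3] studied the mean consistency of wavelet density estimators, and Prakasa Rao [4] considered derivatives of the density. Without noise, Chacón & Rodríguez-Casal [5] proved universal $L^1$ consistency of wavelet estimators. For model (1.1), Delaigle & Meister [6] developed a kernel method under $L^2$ risk. They also gave a divergence criterion for the existence of consistent estimators under normal or Cauchy errors.

The closest work is that of Zeng & Wang [1], whose estimator we study. Their Theorem 3.1 asserts its mean $L^p$ consistency for $f_X\in L^p(\mathbb R)$, provided that $xf_X(x)$ is bounded when $p>1$ and $x^2f_X(x)$ is bounded when $p=1$. Their proof, the only earlier one we know, uses Rosenthal's inequality, the $L^p$ stability of scaling expansions, the convergence of wavelet projections, and two decay estimates for the coefficients.

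We prove that theorem, with the same estimator and parameters, without these tools and without the decay conditions. Our statement includes the hypothesis $w_n\to\infty$, which is used in the proof in [1] but is not printed in the theorem. No valid case is lost: by Proposition 3.1, the conclusion fails for every density when $w_n$ is bounded.

The ingredients of our proof are classical. Lemma 2.1 adapts the standard argument that bounds a projection kernel by a convolution kernel; see Kelly, Kon & Raphael [7] and [8, Chapter 8]. In Lemma 2.2, the expectation is computed as for the deconvoluting kernels of Stefanski & Carroll [9], and the pointwise bound on the summands comes from [1]. The simplification has two sources. We apply the kernel argument directly to the finite sum. We also observe that this sum has only $w_n^{o(1)}$ terms, so the triangle inequality suffices for its random part.

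## 2. Wavelet Estimator

This section defines the estimator and proves two lemmas. Let $\varphi$ be Meyer's scaling function [10]. Its Fourier transform is real, even, infinitely differentiable and supported in $[-a,a]$, where $a=4\pi/3$, and $\varphi^{\rm ft}(0)=1$. Hence $\varphi$ is a real Schwartz function, and

$$A:=\sup_{y\in\mathbb R}\sum_{k\in\mathbb Z}(1+|y-k|)^2|\varphi(y-k)|<\infty. \tag{2.1}$$

The continuous $1$-periodic function $\sum_k\varphi(y-k)$ has Fourier coefficients $\varphi^{\rm ft}(2\pi r)$, $r\in\mathbb Z$. These vanish for $r\neq0$ because $a<2\pi$. Thus

$$\int_{\mathbb R}\varphi(u)\,du=1,\qquad \sum_{k\in\mathbb Z}\varphi(y-k)=1\quad(y\in\mathbb R). \tag{2.2}$$

Put $\varphi_{jk}(x):=2^{j/2}\varphi(2^jx-k)$ and $\alpha_{jk}:=\int_{\mathbb R} f_X(x)\varphi_{jk}(x)dx$. For an integer $j$ and a positive integer $K_n$, the estimator of [1] is

$$\hat f_{n,F}:=\sum_{|k|\le K_n}\hat\alpha_{jk}\varphi_{jk},\qquad \hat\alpha_{jk}:=\frac{2^{j/2}}{w_n}\sum_{l=1}^nb_lZ_{ljk}, \tag{2.3}$$

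where

$$Z_{ljk}:=\frac1{2\pi}\int_{-a}^{a}e^{it(2^jY_l-k)}\frac{\varphi^{\rm ft}(t)}{f^{\rm ft}_{\varepsilon_l}(-2^jt)}\,dt. \tag{2.4}$$

By (1.2), the integrand is bounded for fixed $l$ and $j$.

The first lemma controls the whole bias, including the effect of truncation.

**Lemma 2.1.** Let $f_X\in L^p(\mathbb R)$ with $1\le p<\infty$. If $j=j(n)\to\infty$ and $2^{-j}K_n\to\infty$, then $f_n:=\sum_{|k|\le K_n}\alpha_{jk}\varphi_{jk}$ satisfies $\|f_n-f_X\|_p\to0$.

**Proof.** Write $z_k:=2^jx-k$. A change of variable in the integral defining $\alpha_{jk}$ gives

$$\alpha_{jk}\varphi_{jk}(x)=\varphi(z_k)\int_{\mathbb R}\varphi(z_k+u)f_X(x+2^{-j}u)\,du.$$

Summing over $|k|\le K_n$ and using both identities in (2.2), we get

$$
\begin{aligned}
f_n(x)-f_X(x)={}&\int_{\mathbb R}\sum_{|k|\le K_n}\varphi(z_k)\varphi(z_k+u)\,\big[f_X(x+2^{-j}u)-f_X(x)\big]\,du\\
&-f_X(x)\sum_{|k|>K_n}\varphi(z_k).
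\end{aligned}\tag{2.5}
$$

Since $1+|u|\le(1+|z_k|)(1+|z_k+u|)$, (2.1) shows that the sum under the integral has modulus at most $A^2(1+|u|)^{-2}$. By Minkowski's integral inequality, the first term of (2.5) has $L^p$ norm at most

$$A^2\int_{\mathbb R}\frac{\|f_X(\cdot+2^{-j}u)-f_X\|_p}{(1+|u|)^2}\,du.$$

The numerator is at most $2\|f_X\|_p$, and it tends to zero for each $u$ because translation is continuous in $L^p$. So the integral tends to zero by dominated convergence.

By (2.1) again, the sum in the second term of (2.5) has modulus at most

$$A\big(1+\max\{K_n-2^j|x|,\,0\}\big)^{-2}.$$

This is at most $A$ and tends to zero for each $x$. Hence the second term also tends to zero in $L^p$ by dominated convergence. □

The second lemma is the only moment bound we need. It is the case $p=2$ of [1, Lemma 2.4], and we prove it directly.

**Lemma 2.2.** Under (1.1) and (1.2), for all $n\ge1$ and $j,k\in\mathbb Z$,

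$$E|\hat\alpha_{jk}-\alpha_{jk}|^2\lesssim \frac{2^j}{w_n}\exp\{c_0(2^ja)^{2\alpha}\}.$$

**Proof.** Since $Ee^{it2^j\varepsilon_l}=f^{\rm ft}_{\varepsilon_l}(-2^jt)$, averaging over $\varepsilon_l$ cancels the denominator in (2.4). Fubini's theorem and Fourier inversion for $\varphi$ then give

$$EZ_{ljk}=E\varphi(2^jX_l-k)=2^{-j/2}\alpha_{jk}.$$

Thus $E\hat\alpha_{jk}=\alpha_{jk}$. By (1.2) and the inequality $2xy\le x^2+y^2$,

$$|Z_{ljk}|^2\lesssim\exp\{2c_0\sigma_l^\alpha(2^ja)^\alpha\}\le b_l^{-1}\exp\{c_0(2^ja)^{2\alpha}\}.$$

The $Y_l$ are independent, so the variances add and

$$E|\hat\alpha_{jk}-\alpha_{jk}|^2\le\frac{2^j}{w_n^2}\sum_{l=1}^nb_l^2\,E|Z_{ljk}|^2\lesssim\frac{2^j}{w_n}\exp\{c_0(2^ja)^{2\alpha}\}.\qquad\square$$

## 3. Main Result

We use the parameters of [1]. Fix $\theta\in(0,1)$ and $v>0$ with $\gamma:=c_0a^{2\alpha}v<1$. For $w_n>1$, take

$$j=\Big\lfloor\frac1{2\alpha}\log_2(v\ln w_n)\Big\rfloor,\qquad K_n\sim\exp\{(\ln w_n)^\theta\}. \tag{3.1}$$

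**Theorem 3.1.** Assume (1.1), (1.2) and $w_n\to\infty$. Let $1\le p<\infty$ and let $f_X$ be any density in $L^p(\mathbb R)$. Then the estimator (2.3) with parameters (3.1) satisfies

$$\lim_{n\to\infty}E\|\hat f_{n,F}-f_X\|_p=0.$$

**Proof.** By (3.1), $j\to\infty$ and $2^{2\alpha j}\le v\ln w_n$. Hence $2^{-j}K_n\to\infty$, and Lemma 2.1 gives $\|f_n-f_X\|_p\to0$.

The same bound on $j$ gives $\exp\{c_0(2^ja)^{2\alpha}\}\le w_n^\gamma$. By Lemma 2.2 and the Cauchy–Schwarz inequality,

$$E|\hat\alpha_{jk}-\alpha_{jk}|\lesssim2^{j/2}w_n^{-(1-\gamma)/2}.$$

As $\|\varphi_{jk}\|_p=2^{j(1/2-1/p)}\|\varphi\|_p$, the triangle inequality yields

$$E\|\hat f_{n,F}-f_n\|_p\le\sum_{|k|\le K_n}\|\varphi_{jk}\|_p\,E|\hat\alpha_{jk}-\alpha_{jk}|\lesssim K_n\,2^{j(1-1/p)}\,w_n^{-(1-\gamma)/2}.$$

This tends to zero, because $\gamma<1$ while $K_n$ and $2^j$ grow more slowly than every positive power of $w_n$. □

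**Remark 3.1.** For $p=1$, Theorem 3.1 covers every probability density. For each $p$, it covers densities excluded in [1]. For instance, $f_X=\sum_{m\ge1}\mathbf 1_{[m,\,m+2^{-m}]}$ lies in every $L^p$, although $xf_X(x)$ and $x^2f_X(x)$ are not essentially bounded.

**Remark 3.2.** Identity (2.5) replaces the projection theorem and the stability inequality quoted in [1], together with the separate tail estimates for $p=1$ and $p>1$. The triangle inequality makes $p$-th moments unnecessary, which removes Rosenthal's inequality and the distinction between $p\le2$ and $p>2$. Neither the orthonormality of $\{\varphi_{jk}\}_k$ nor the multiresolution structure is used.

It remains to justify the hypothesis $w_n\to\infty$. If $w_n\le1$ for all $n$, then (3.1) is undefined. The following result, which plays no part in the proof above, settles the remaining case. Example 1.2 is an instance of it.

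**Proposition 3.1.** Assume (1.1), (1.2) and $1<w:=\sup_nw_n<\infty$. For every $1\le p<\infty$ and every density $f_X\in L^p(\mathbb R)$, the estimator (2.3) with parameters (3.1) satisfies

$$\liminf_{n\to\infty}E\|\hat f_{n,F}-f_X\|_p>0.$$

**Proof.** The integer $j$ in (3.1) is nondecreasing in $n$ and bounded above, so it is constant for large $n$. For such $n$, the orthonormality of $\{\varphi_{jk}\}_k$ [10] gives

$$\hat\alpha_{j0}-\alpha_{j0}=\int_{\mathbb R}(\hat f_{n,F}-f_X)\varphi_{j0}\,dx.$$

Let $q$ be the exponent conjugate to $p$. Hölder's inequality, followed by Jensen's inequality conditionally on $Y_1$, shows that

$$\|\varphi_{j0}\|_q\,E\|\hat f_{n,F}-f_X\|_p\ge E|\hat\alpha_{j0}-\alpha_{j0}|\ge\frac{2^{j/2}b_1}{w}\,E|Z_{1j0}-EZ_{1j0}|.$$

The right side does not depend on $n$, so it suffices to show that it is positive.

By (2.4), $Z_{1j0}=g(2^jY_1)$, where $g$ is the inverse Fourier transform of a nonzero continuous function with compact support. Thus $g$ is entire, is not identically zero, and tends to zero at $\pm\infty$. It is therefore nonconstant and takes each value at most countably often. Since $Y_1$ has a density, $P(Z_{1j0}=EZ_{1j0})=0$, as required. □

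## 4. Conclusion

The consistency theorem of Zeng and Wang follows from identity (2.5), a variance bound and the triangle inequality. Under (1.1) and (1.2), suppose that $w_n>1$ for large $n$ and that the parameters are given by (3.1). Then, for each $1\le p<\infty$ and each density $f_X\in L^p(\mathbb R)$,

$$E\|\hat f_{n,F}-f_X\|_p\to0\quad\Longleftrightarrow\quad\sum_{l=1}^\infty\exp\{-c_0\sigma_l^{2\alpha}\}=\infty .$$
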